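\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title{Stability of Lossy Multi-Microgrids: Line-Loss Certificates,
Optimal Line Charges, and the Limits of Local Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the small-signal stability of multi-microgrid networks
modeled by lossy swing equations with constant voltage magnitudes.
Throughout, the network is connected, inertia and damping are positive, and
every line has positive synchronizing coefficients in both directions at the
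equilibrium. In this setting, Gholami and Sun certify stability when each
microgrid has enough damping to cover the sum of its synchronizing
coefficients. We show that, once the microgrids agree on a single time
constant, they need to cover only the asymmetry of these coefficients. A line
with coefficients $w$ and $w'$ is charged $(\sqrt{w}-\sqrt{w'})^2$, which is
zero for a lossless line and, for small angle differences, at most about the
$R/X$ ratio times the active power loss. The new certificate allows any
topology and nonuniform parameters, and it contains both the lossy and the
lossless statements of the Gholami--Sun theorem. We then determine all
symmetric, homogeneous line charges for which the linear form of the
certificate is valid. Our charge exceeds the least of them by a factor below
two, which tends to one as the asymmetry vanishes. Finally, we show that the
shared constant is needed: a purely local test that accepts every microgrid
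accepted by the Gholami--Sun test gains at most a factor of two.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{nterconnected} microgrids exchange power over distribution
lines whose resistance is comparable to their reactance. The losses make the
coupling between microgrids asymmetric, and asymmetric coupling can feed
oscillations that a lossless network would damp out. An operator therefore
needs to know how much damping each microgrid must provide, preferably from
measurements taken at that microgrid. This paper asks how much of the damping
demanded by existing local tests is really due to the losses.

The frequency dynamics of droop-controlled inverters and synchronous
generators are commonly described by swing equations. For \emph{lossless}
networks, an equilibrium point (EP) whose line angles are smaller than
$\pi/2$ is stable for all positive inertias $m_i$ and dampings $d_i$; see,
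e.g., \cite[Theorem 1(d)]{GS21}. Symmetric coupling also permits
decentralized tests for general bus dynamics, in which all buses share one
multiplier \cite{LV06,PM19}. The shared time constant in our certificate is
an instance of that idea.

For \emph{lossy} networks, Skar \cite{Skar80} gave one test for nonuniform
damping and one for uniform damping; short proofs appear in \cite{Groll22}.
Gholami and Sun \cite{GS20,GS21} proved that an EP with positive
synchronizing coefficients is stable if $L_{ii}\le d_i^2/(2m_i)$ at every
node, where $L_{ii}$ is the sum of the coefficients at node $i$. Their result
\cite[Theorem 1]{GS21} is the closest to ours and is the one we improve. Its
lossy and lossless statements are far apart: the required damping does not
tend to zero with the conductances, and it grows whenever a line is added.
The latter effect is interpreted in \cite{GS21} as a form of Braess's Paradox.

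Another line of work measures the asymmetry of the network as a whole. The
phase analysis in \cite{WCQ24} weights the Laplacian by its left null vector.
Kastendiek \emph{et al.} \cite{KNH26} obtain conditions from an asymmetry
Rayleigh ratio, which they estimate through the algebraic connectivity. Their
approach tolerates some negative coefficients, but for swing equations it
requires a uniform ratio $d_i/m_i$. Kolchinsky \emph{et al.} \cite{KOI26}
recently proved the ellipse conjecture of Uhl and Seifert on the spectra of
Markov generators. For uniform $d_i/m_i$, their bound allows $L_{ii}$ to be
multiplied by one network-wide factor (see Section~\ref{sec:example}). That
factor is set by the worst cycle and applies to lossless lines as well. Our
certificate instead charges each line for its own asymmetry, at its own
endpoints, and needs no uniform ratio. On some networks the bound of
\cite{KOI26} is the better one; on others ours is better by an arbitrarily
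large factor.

Decentralized conditions also exist for inverter models with voltage or line
dynamics, under a common $R/X$ ratio \cite{NDBH26} or through
frequency-dependent multipliers found for the devices at hand \cite{VGCBC26}.
Those models are richer than ours, and our results do not subsume them.

Our contributions concern the swing model on a connected network with
positive inertia, damping, and synchronizing coefficients
(Assumption~\ref{as:main}).
\begin{itemize}
\item \textbf{Line-Loss Certificate:} Theorem~\ref{thm:main} certifies
stability from local data and one scalar $\tau$ shared by all nodes. The
choice $\tau=0$ is the lossy test of \cite{GS21}, and large $\tau$ gives the
lossless result. For uniform $d_i/m_i$, it replaces $L_{ii}$ by a quantity of
second order in the conductances.

\item \textbf{All Valid Line Charges:} Theorem~\ref{thm:charges} gives a
necessary and sufficient condition on a symmetric, homogeneous line charge
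for the linear form of the certificate to hold on all networks.

\item \textbf{Need for the Shared Constant:} Theorem~\ref{thm:local}
identifies the weakest purely local test that accepts every node accepted by
\cite{GS21}. It gains at most a factor of two, whereas the gain from sharing
$\tau$ is unbounded.
\end{itemize}

Section~\ref{sec:background} describes the model, and
Section~\ref{sec:linear} develops an inequality for a single line.
Section~\ref{sec:stability} states the main results.
Section~\ref{sec:example} compares the certificates on an exactly solvable
network, and Section~\ref{sec:conclusions} concludes. The longer proofs are
in the appendices.

\section{Background}\label{sec:background}
\subsection{Notations}
The imaginary unit is $j$, the conjugate of $z$ is $\bar z$, and
$\mathbb{C}_-$ is the open left half plane. We write $x_+=\max\{x,0\}$ and use
$\mathbf{1}$ for the all-ones vector. The notation $k\sim i$ means that a
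line joins nodes $i$ and $k$.

\subsection{Multi-Microgrid Model}
We use the model of \cite{GS21}. The microgrids are the $n\ge2$ nodes of an
undirected graph $\mathcal{G}=(\mathcal{N},\mathcal{E})$. Line $\{i,k\}$ has
admittance $g_{ik}+jb_{ik}$ with $g_{ik}\ge0$ and $b_{ik}\le0$, and
$G_{ii}+jB_{ii}$ is the $i$th diagonal entry of the admittance matrix. Node
$i$ has a constant voltage magnitude $V_i>0$ and an angle $\delta_i$. With
$\delta_{ik}:=\delta_i-\delta_k$, the dynamics are
\begin{align}\label{eq:swing}
\dot\delta_i=\omega_i,\qquad
m_i\dot\omega_i+d_i\omega_i=P_{s_i}-P_{e_i}(\delta),
\end{align}
where $P_{s_i}$ is the active power setpoint and
\begin{align*}
P_{e_i}=V_i^2G_{ii}+\sum_{k\sim i}V_iV_k
\bigl(|b_{ik}|\sin\delta_{ik}-g_{ik}\cos\delta_{ik}\bigr).
\end{align*}
For a droop-controlled inverter, $1/d_i$ is the droop gain and $m_i/d_i$ is
the time constant of the power filter \cite[Lemma 1]{GS21}.

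At an EP $(\delta^*,0)$, each line has two synchronizing coefficients, or
\emph{weights}, $w_{ik}$ and $w_{ki}$, given by
\begin{align}\label{eq:weights}
w_{ik}:=V_iV_k\bigl(|b_{ik}|\cos\delta^*_{ik}+g_{ik}\sin\delta^*_{ik}\bigr).
\end{align}

\begin{assumption}\label{as:main}
The graph $\mathcal{G}$ is connected, $m_i,d_i>0$ at every node, and
$w_{ik},w_{ki}>0$ on every line.
\end{assumption}

These are the hypotheses of \cite[Theorem 1]{GS21}. Positivity of the weights
is the condition $(\delta^*,0)\in\Omega$ of that paper with angles read
modulo $2\pi$, so the angles may wind around a cycle. The equations are
unchanged by a common shift of all angles. We call an EP \emph{stable} if it
is locally exponentially stable once the angles are measured from a reference
node.

\section{Linearization and Spectrum of Jacobian}\label{sec:linear}
\subsection{Linearization}
Let $M=\mathbf{diag}(m_i)$ and $D=\mathbf{diag}(d_i)$. The Jacobian of
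\eqref{eq:swing} at the EP is
\begin{align*}
J=\begin{bmatrix}0&I\\-M^{-1}L&-M^{-1}D\end{bmatrix},
\end{align*}
where $L_{ik}=-w_{ik}$ for $k\sim i$, $L_{ii}=\sum_{k\sim i}w_{ik}$, and all
other entries of $L$ vanish. The EP is stable if zero is an algebraically
simple eigenvalue of $J$ and the other eigenvalues lie in $\mathbb{C}_-$.
Under Assumption~\ref{as:main}, the Perron--Frobenius theorem shows that $L$
has rank $n-1$, right null vector $\mathbf{1}$, and a left null vector
$\gamma$ with positive entries.

If $Q_i$ is the reactive power injected at node $i$, then
$L_{ii}=-Q_i-V_i^2B_{ii}$. The lossy test of \cite[Theorem 1(c)]{GS21} thus
reads
\begin{align}\label{eq:GS}
L_{ii}\le\frac{d_i^2}{2m_i},\qquad\forall i\in\mathcal{N}.
\end{align}

Our counterexamples are specified by their weights. The next lemma turns them
into physical networks.

\begin{lemma}\label{lem:realize}
Let positive weights, voltage magnitudes, and angles $\delta^*$ be given on a
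graph. Suppose that $\cos\delta^*_{ik}>0$ on every line and that
$(w_{ik}-w_{ki})\sin\delta^*_{ik}>0$ whenever $w_{ik}\ne w_{ki}$. Then there
are admittances and setpoints for which $(\delta^*,0)$ is an EP with these
weights.
\end{lemma}
\begin{proof}
Take $P_s=P_e(\delta^*)$ and
\begin{align*}
|b_{ik}|=\frac{w_{ik}+w_{ki}}{2V_iV_k\cos\delta^*_{ik}},\qquad
g_{ik}=\frac{w_{ik}-w_{ki}}{2V_iV_k\sin\delta^*_{ik}},
\end{align*}
with $g_{ik}=0$ if $w_{ik}=w_{ki}$.
\end{proof}

\subsection{Nodal Inequalities for an Oscillatory Mode}
Let $P(\lambda):=\lambda^2M+\lambda D+L$. Since
$\det(\lambda I-J)=\det P(\lambda)/\det M$, the eigenvalues of $J$ are the
points at which $P(\lambda)$ is singular.

\begin{lemma}\label{lem:node}
Suppose $P(\lambda)v=0$ with $\Re\lambda\ge0$ and $\nu:=\Im\lambda>0$. Then,
at every node $i$,
\begin{subequations}
\begin{align}
\sum_{k\sim i}w_{ik}\bigl(|v_i|^2-\Re(\bar v_iv_k)\bigr)
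&\le m_i\nu^2|v_i|^2,\label{eq:real}\\
\sum_{k\sim i}w_{ik}\Im(\bar v_iv_k)&\ge d_i\nu|v_i|^2.\label{eq:imag}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Row $i$ of $P(\lambda)v=0$, multiplied by $\bar v_i$, is
$\sum_{k\sim i}w_{ik}(\bar v_iv_k-|v_i|^2)=(m_i\lambda^2+d_i\lambda)|v_i|^2$.
The number $m_i\lambda^2+d_i\lambda$ has real part at least $-m_i\nu^2$ and
imaginary part at least $d_i\nu$.
\end{proof}

\subsection{Measures of Line Asymmetry}
For a line with weights $w,w'>0$, define $\rho:=(w-w')/(w+w')$ and
\begin{align*}
h(w,w'):=\bigl(\sqrt w-\sqrt{w'}\bigr)^2,\quad
h_0(w,w'):=\frac{(w-w')^2}{2(w+w')}.
\end{align*}
By \eqref{eq:weights}, $\rho=(g_{ik}/|b_{ik}|)\tan\delta^*_{ik}$. Write
$w=se^{a}$ and $w'=se^{-a}$ with $s=\sqrt{ww'}$. For $t\in[\frac12,1]$, let
\begin{align}
f_t(a,x)&:=\sinh(a+x)\bigl(\tanh(a+x)-2tx\bigr),\notag\\
\Phi_t(w,w')&:=s\,\max_{x\in\mathbb{R}}\frac{f_t(a,x)}{\cosh x}.
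\label{eq:Phi}
\end{align}
The maximum exists because the quotient tends to $-\infty$ as
$|x|\to\infty$. Since $f_t(-a,-x)=f_t(a,x)$, the function $\Phi_t$ is
symmetric in $w$ and $w'$.

\begin{proposition}\label{prop:Phi}
For $w,w'>0$ and $t\in[\frac12,1]$:
\begin{enumerate}[(i)]
\item $\Phi_t\ge h_0$, with equality if and only if $w=w'$ or
$t=1-\rho^2/2$.
\item $\Phi_1\le h=2h_0/(1+\sqrt{1-\rho^2})$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:Phi}.
\end{proof}

\subsection{An Inequality for a Single Line}
The proof of \eqref{eq:GS} in \cite{GS21} examines the largest entry of an
eigenvector, while the lossless case rests on the symmetry of $L$. These can
be viewed as arguments in $\ell^\infty$ and $\ell^2$. We work in $\ell^p$ and
let $p$ depend on the frequency of the mode. Multiplying by
$|v_i|^{p-2}\bar v_i$ and reducing to two points is a known technique for
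symmetric Markov generators \cite{LP95,HKV16}. The next lemma supplies the
correction that an asymmetric line requires.

\begin{lemma}\label{lem:line}
Let $\beta>0$, $t\in[\frac12,1]$, and
\begin{align*}
\epsilon:=(1+\beta^2)^{-t},\qquad p:=2/(1-\epsilon)>2.
\end{align*}
For a line with weights $w_{ik},w_{ki}>0$, numbers $c\ge0$ and
$\beta_i,\beta_k\ge\beta$, and $v_i,v_k\in\mathbb{C}$, define
\begin{align}
E_{ik}:={}&w_{ik}|v_i|^{p-2}
\bigl(|v_i|^2-\Re(\bar v_iv_k)-\beta_i\Im(\bar v_iv_k)\bigr)\notag\\
&+\tfrac12\bigl(\beta^2c+(\beta_i^2-\beta^2)w_{ik}\bigr)|v_i|^p,
\label{eq:E}
\end{align}
and define $E_{ki}$ by exchanging $i$ and $k$. Suppose that either
\begin{enumerate}[(i)]
\item $\beta_i=\beta_k=\beta$ and $c\ge\Phi_t(w_{ik},w_{ki})$, or
\item $t=1$ and $c=h(w_{ik},w_{ki})$.
\end{enumerate}
Then $E_{ik}+E_{ki}\ge0$, with equality only if $v_i=v_k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:line}.
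\end{proof}

The exponent $p$ does not depend on the weights. This is what allows the
inequalities of different lines to be added.

\section{Stability of Multi-Microgrid Networks}\label{sec:stability}
\subsection{The Main Stability Theorem}
Define the \emph{loss index} of microgrid $i$ as
\begin{align*}
H_i:=\sum_{k\sim i}\bigl(\sqrt{w_{ik}}-\sqrt{w_{ki}}\bigr)^2 .
\end{align*}

\begin{theorem}\label{thm:main}
Let $(\delta^*,0)$ be an EP of \eqref{eq:swing} satisfying
Assumption~\ref{as:main}.
\begin{enumerate}[(a)]
\item Zero is an algebraically simple eigenvalue of $J$, and $J$ has no
positive real eigenvalue.
\item Suppose there is a number $\tau\ge0$, the same for all nodes, such that
\begin{align}\label{eq:main}
2m_i+\tau^2H_i\le2\tau d_i+\frac{(d_i-\tau L_{ii})_+^2}{L_{ii}},
\quad\forall i\in\mathcal{N}.
\end{align}
Then every nonzero eigenvalue of $J$ lies in $\mathbb{C}_-$, and the EP is
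stable.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Part (a) is elementary, and the content is in (b). For $\tau=0$, condition
\eqref{eq:main} is \eqref{eq:GS}. In a lossless network $H_i=0$, so
\eqref{eq:main} holds with $\tau=\max_im_i/d_i$. Hence part (b) contains both
parts (c) and (d) of \cite[Theorem 1]{GS21}.
\end{remark}

\begin{remark}
Condition \eqref{eq:main} bounds $2m_i$ by
$d_i^2/L_{ii}+\tau^2(L_{ii}-H_i)$ when $\tau\le d_i/L_{ii}$, and by
$2\tau d_i-\tau^2H_i$ otherwise. This bound is unimodal in $\tau$, so the
values acceptable to one microgrid form an interval, possibly empty or
unbounded. To find a common $\tau$, the microgrids need only compare the
largest left endpoint with the smallest right endpoint.
\end{remark}

\subsection{Intuition Behind Condition \eqref{eq:main}}
Dropping the last term of \eqref{eq:main} leaves the sufficient condition
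\begin{align}\label{eq:linear}
2m_i+\tau^2H_i\le2\tau d_i,\qquad\forall i\in\mathcal{N},
\end{align}
which we call the \emph{linear form} of the certificate.

\begin{corollary}\label{cor:droop}
Under Assumption~\ref{as:main}, suppose $m_i/d_i\le T$ and $d_i\ge2TH_i$ for
all $i$. Then the EP is stable. In particular, if $d_i/m_i$ is the same at
all nodes, it suffices that
\begin{align*}
H_i\le\frac{d_i^2}{2m_i},\qquad\forall i\in\mathcal{N}.
\end{align*}
\end{corollary}
\begin{proof}
With $\tau=2T$, each term on the left of \eqref{eq:linear} is at most
$2Td_i$.
\end{proof}

\begin{itemize}
\item \emph{\textbf{Note 1:}} The index $H_i$ is controlled by the active
power losses. Line $\{i,k\}$ dissipates
\begin{align*}
P^{\rm loss}_{ik}=g_{ik}|V_ie^{j\delta_i^*}-V_ke^{j\delta_k^*}|^2
\ge g_{ik}V_iV_k\sin^2\delta^*_{ik}.
\end{align*}
By \eqref{eq:weights} and Proposition~\ref{prop:Phi}(ii), its contribution to
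$H_i$ satisfies
\begin{align*}
h\le\frac{2}{(1+\sqrt{1-\rho^2})\cos\delta^*_{ik}}\cdot
\frac{g_{ik}}{|b_{ik}|}\,P^{\rm loss}_{ik}.
\end{align*}
The first factor tends to one as $\delta^*_{ik}\to0$, and $g_{ik}/|b_{ik}|$
is the $R/X$ ratio of the line.

\item \emph{\textbf{Note 2:}} Condition \eqref{eq:linear} does not involve
$L_{ii}$. Suppose lossless lines are added or strengthened, with the voltage
phasors held fixed and all weights positive. Then \eqref{eq:linear} is
unaffected, although \eqref{eq:GS} eventually fails. For an EP certified by
\eqref{eq:linear}, such reinforcements therefore cannot cause the loss of
stability suggested by Braess's Paradox.

\item \emph{\textbf{Note 3:}} In Corollary~\ref{cor:droop}, the only shared
information is an upper bound $T$ on the filter time constants. Each inverter
may then use any droop gain up to $1/(2TH_i)$.
\end{itemize}

Part of the asymmetry can be removed by rescaling the nodal equations.

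\begin{corollary}\label{cor:scaling}
For any $r_1,\dots,r_n>0$, Theorem~\ref{thm:main} remains true when $H_i$ is
replaced by $\sum_{k\sim i}(\sqrt{w_{ik}}-\sqrt{r_kw_{ki}/r_i})^2$.
\end{corollary}
\begin{proof}
Multiplying $m_i$, $d_i$, and all $w_{ik}$ by $r_i$ does not change $J$. The
proof of Theorem~\ref{thm:main} uses no property of the weights except
positivity. Apply it to the rescaled data and divide \eqref{eq:main} by $r_i$.
\end{proof}

On a tree one can choose $r_iw_{ik}=r_kw_{ki}$, which is the familiar
symmetrization of radial networks. On a meshed network with a common ratio
$\chi=g_{ik}/|b_{ik}|$, the choice $r_i=e^{-2\chi\delta^*_i}$ is still local.
It changes the contribution of line $\{i,k\}$ to
\begin{multline*}
w_{ik}\bigl(1-e^{\chi\delta^*_{ik}-\operatorname{artanh}
(\chi\tan\delta^*_{ik})}\bigr)^2\\
=w_{ik}\Bigl(\tfrac19\chi^2(1+\chi^2)^2(\delta^*_{ik})^6
+O\bigl((\delta^*_{ik})^8\bigr)\Bigr),
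\end{multline*}
which is of sixth order in the angle difference.

\subsection{Characterization of All Valid Line Charges}
We next ask which functions can take the place of $h$ in \eqref{eq:linear}.

\begin{definition}
A \emph{line charge} is a function $c:(0,\infty)^2\to[0,\infty)$ with
$c(w,w')=c(w',w)$ and $c(rw,rw')=r\,c(w,w')$ for all $r>0$. It is
\emph{valid} if, for every network and EP satisfying
Assumption~\ref{as:main} and every $\tau>0$, the condition
\begin{align}\label{eq:charge}
2m_i+\tau^2\sum_{k\sim i}c(w_{ik},w_{ki})\le2\tau d_i,
\quad\forall i\in\mathcal{N}
\end{align}
implies that the EP is stable.
\end{definition}

Symmetry means that both ends of a line pay the same amount. Homogeneity
means that the rule does not depend on the power base. No continuity is
assumed.

\begin{theorem}\label{thm:charges}
A line charge $c$ is valid if and only if there is a single
$t\in[\frac12,1]$ such that
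\begin{align*}
c(w,w')\ge\Phi_t(w,w'),\qquad\forall w,w'>0.
\end{align*}
If there is no such $t$, then some ring network satisfies
Assumption~\ref{as:main} and \eqref{eq:charge}, while its Jacobian has an
eigenvalue with positive real part.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:charges}.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:Phi}(i), $h_0$ is the pointwise minimum of all valid
charges. It is not itself valid, because different values of $|\rho|$ require
different values of $t$. The explicit charge $h$ exceeds this minimum by the
factor $2/(1+\sqrt{1-\rho^2})<2$. For $|\rho|\le0.2$ the factor is below
$1.011$.
\end{remark}

\subsection{Why the Constant Must Be Shared}
One might hope to obtain a similar gain by weakening \eqref{eq:GS} node by
node, with nothing shared. The next theorem shows how far this can go. The
\emph{local data} of a node are its inertia and damping, the admittances of
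its lines, and the voltage phasors at both ends of these lines.

\begin{theorem}\label{thm:local}
Consider the nodal condition
\begin{align}\label{eq:local}
\frac{L_{ii}^2}{L_{ii}+\min_{k\sim i}w_{ik}}\le\frac{d_i^2}{2m_i}.
\end{align}
\begin{enumerate}[(a)]
\item Under Assumption~\ref{as:main}, if \eqref{eq:local} holds at every
node, then the EP is stable.
\item Fix any local data that have positive inertia, damping, and weights and
that violate \eqref{eq:local}. There is a network satisfying
Assumption~\ref{as:main} in which one node has these data, every other node
satisfies the inequality in \eqref{eq:GS}, and $J$ has an eigenvalue with
positive real part.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

Thus \eqref{eq:local} is the weakest sufficient test that uses only local
data and accepts every node accepted by \eqref{eq:GS}. Its left-hand side is
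at least $L_{ii}/2$. Part (b) also shows that Theorem~\ref{thm:main} becomes
false if each node chooses its own $\tau$. Indeed, a node with strong
lossless lines satisfies \eqref{eq:main} for large $\tau$ but violates
\eqref{eq:local}, so it can destabilize a network whose other nodes use
$\tau=0$.

\section{Computational Example}\label{sec:example}
Consider a ring of $60$ identical microgrids with $V_i=1$, $|b|=20$, and
$g=10$ in per unit, and with an angle drop of $6^\circ$ on each line. The
weights are $w\approx20.936$ and $w'\approx18.845$. This is Case A. In Case
B, we keep the phasors and join each node to its two second neighbors by
lossless lines of weight $w_c=100$. Set $w_c=0$ in Case A.

The matrix $L$ is circulant, with eigenvalues
\begin{multline*}
\mu=(w+w')(1-\cos\vartheta)+4w_c\sin^2\vartheta\\
-j(w-w')\sin\vartheta,
\end{multline*}
where $\vartheta$ runs over the multiples of $6^\circ$. Both roots of
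$m\lambda^2+d\lambda+\mu$ lie in $\mathbb{C}_-$ exactly when
$m(\Im\mu)^2<d^2\Re\mu$. The exact stability condition is therefore
\begin{align*}
\frac{d^2}{2m}>\frac{(w-w')^2(1+\cos6^\circ)}
{2\bigl(w+w'+4w_c(1+\cos6^\circ)\bigr)}.
\end{align*}

We also compare with \cite[Eq. (8)]{KOI26}. It states that each nonreal
eigenvalue $\mu$ of $M^{-1}L$ satisfies
$(\Im\mu)^2\le\mathfrak{F}^2\,\Re\mu\,(2r-\Re\mu)$. Here
$r=\max_iL_{ii}/m_i$, and $\mathfrak{F}$ is the hyperbolic tangent of the
largest average of $\frac12\ln(w_{ik}/w_{ki})$ along a cycle. For uniform
$d_i/m_i$, this yields the test $\mathfrak{F}^2L_{ii}\le d_i^2/(2m_i)$. In
both cases $\mathfrak{F}=\frac12\tan6^\circ$.

\begin{table}[t]
\centering
\caption{Threshold on $d^2/(2m)$ for the $60$-microgrid ring.}
\label{tab:ring}
\begin{tabular}{|l||c|c|}
\hline
Test & Case A & Case B\\ \hline\hline
Gholami--Sun test \eqref{eq:GS} & $39.78$ & $239.8$\\ \hline
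Local test \eqref{eq:local} & $26.99$ & $222.3$\\ \hline
Ellipse bound of \cite{KOI26} & $0.10986$ & $0.6622$\\ \hline
Corollary~\ref{cor:droop} & $0.10994$ & $0.10994$\\ \hline
Exact & $0.10956$ & $0.0052$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab:ring} evaluates these formulas. In Case A, the new threshold is
about $360$ times smaller than that of \eqref{eq:GS} and within $0.4\%$ of
the exact one. In Case B it is conservative, but it is the only one of the
four sufficient thresholds that stays bounded as $w_c\to\infty$.
Corollary~\ref{cor:droop} also covers nonidentical microgrids. In both cases,
arbitrary time constants $m_i/d_i\le0.5$ and dampings $d_i\ge0.11$ give a
stable EP.

\section{Conclusions}\label{sec:conclusions}
For swing equations under Assumption~\ref{as:main}, sharing one time constant
lets each microgrid size its damping by the asymmetry of its lines instead of
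their strength. For small angle differences, the requirement at each node is
roughly
\begin{align*}
\sum_{\text{lines}}\frac{R}{X}\cdot\text{Active loss}
\le\frac{\text{Damping}}{2\cdot\text{Largest time constant}}.
\end{align*}
We determined all symmetric, homogeneous line charges that are valid in the
linear form of the certificate, and showed that the constant has to be
shared. These converse results are worst-case statements; the certificate is
not necessary for the stability of a given network. Charges that treat the
two ends of a line differently, and models with voltage dynamics, are left
for future work.

\appendices

\section{Proof of Proposition \ref{prop:Phi}}\label{app:Phi}
We have $\rho=\tanh a$, $h=2s(\cosh a-1)$, and
$h_0=s\sinh a\tanh a=sf_t(a,0)$. With $u=a+x$,
\begin{align}\label{eq:fprime}
\partial_xf_t=(2-2t-\tanh^2u)\sinh u-2tx\cosh u.
\end{align}

\begin{proof}[Proof of (i)]
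Taking $x=0$ in \eqref{eq:Phi} gives $\Phi_t\ge h_0$. Since $2t\ge1$,
\begin{align}\label{eq:fzero}
f_t(0,x)=\sinh x\,(\tanh x-2tx)<0\quad\text{for }x\ne0,
\end{align}
so equality holds if $a=0$. By symmetry, assume now $a>0$. If
$t\ne1-\rho^2/2$, then \eqref{eq:fprime} shows that $f_t/\cosh x$ has a
nonzero derivative at $x=0$, so $\Phi_t>h_0$.

If $t=1-\rho^2/2$, the bracket in \eqref{eq:fprime} equals
$\tanh^2a-\tanh^2u$. Hence $f_t$ increases on $[-a,0]$ and decreases on
$[0,\infty)$. For $x<-a$ we have $u<0$ and $|x|>|u|$, so
$f_t=|\sinh u|(|\tanh u|-2t|x|)<0$. Thus
$f_t(a,x)\le f_t(a,0)\le f_t(a,0)\cosh x$ for all $x$, and $\Phi_t=h_0$.
\end{proof}

\begin{proof}[Proof of (ii)]
The function $\sinh^2$ is convex, so
\begin{align*}
\sinh^2a\ge\sinh^2u-2x\sinh u\cosh u=f_1(a,x)\cosh u.
\end{align*}
Also, $2\cosh u\cosh x=\cosh a+\cosh(a+2x)\ge\cosh a+1$. Therefore
\begin{align*}
\frac{sf_1(a,x)}{\cosh x}\le\frac{2s\sinh^2a}{\cosh a+1}=h.
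\end{align*}
The formula for $h$ follows from
$(\sqrt w+\sqrt{w'})^2=(w+w')(1+\sqrt{1-\rho^2})$.
\end{proof}

\section{Proof of Lemma \ref{lem:line}}\label{app:line}
If $v_i=v_k=0$, the sum $E_{ik}+E_{ki}$ is zero. If exactly one of $v_i,v_k$
vanishes, the sum is positive. Assume both are nonzero. Write
$w=w_{ik}=se^a$ and $w'=w_{ki}=se^{-a}$, and put
\begin{gather*}
e^{2x}=|v_i/v_k|^p,\qquad \varphi=\arg(\bar v_iv_k),\\
X=we^{\epsilon x},\qquad X'=w'e^{-\epsilon x},\\
U=we^x+w'e^{-x}+\beta^2c\cosh x,\\
\Gamma=\tfrac12(\beta_i^2-\beta^2)we^x+\tfrac12(\beta_k^2-\beta^2)w'e^{-x}.
\end{gather*}
Since $\epsilon=1-2/p$, definition \eqref{eq:E} gives
\begin{align}
\frac{E_{ik}+E_{ki}}{|v_iv_k|^{p/2}}
={}&U+\Gamma-(X+X')\cos\varphi\notag\\
&-(\beta_iX-\beta_kX')\sin\varphi\notag\\
\ge{}&U+\Gamma-Z,\label{eq:reduce}
\end{align}
where $Z:=\sqrt{(X+X')^2+(\beta_iX-\beta_kX')^2}$.

\begin{proof}[Proof of (i)]
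Here $\Gamma=0$. For $\sigma\ge0$, let $x_\sigma=(1+\sigma)^{-t}x$,
$u_\sigma=a+x_\sigma$, and
\begin{align*}
F(\sigma)=\sqrt{1+(1+\sigma)\sinh^2u_\sigma}\ \ge\ \cosh u_\sigma .
\end{align*}
Then $2sF(0)=we^x+w'e^{-x}$ and $2sF(\beta^2)=Z$. Because
$(1+\sigma)\,du_\sigma/d\sigma=-tx_\sigma$, we have
\begin{align*}
2FF'&=\sinh^2u_\sigma-2tx_\sigma\sinh u_\sigma\cosh u_\sigma\\
&=f_t(a,x_\sigma)\cosh u_\sigma .
\end{align*}
Using $c\ge\Phi_t$, and then $c\ge0$ and $|x_\sigma|\le|x|$, we obtain
\begin{align}\label{eq:ode}
2sF'(\sigma)\le\frac{\cosh u_\sigma}{F(\sigma)}\,c\cosh x_\sigma
\le c\cosh x.
\end{align}
Integration over $[0,\beta^2]$ yields
\begin{align}\label{eq:U}
(X+X')^2+\beta^2(X-X')^2\le U^2,
\end{align}
so \eqref{eq:reduce} is nonnegative.

Unless $a=x=0$, one of the inequalities in \eqref{eq:ode} is strict for all
$\sigma>0$, and then \eqref{eq:U} is strict. Indeed, if $c>0$ and $x\ne0$,
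then $\cosh x_\sigma<\cosh x$. If $c>0$, $x=0$, and $a\ne0$, then
$F>\cosh u_\sigma$. If $c=0$, then $a=0$ by Proposition~\ref{prop:Phi}(i),
and \eqref{eq:fzero} applies. Finally, if $a=x=0$, the left-hand side of
\eqref{eq:reduce} equals $\beta^2c+2w(1-\cos\varphi)$. It vanishes only if
$\cos\varphi=1$, which together with $x=0$ means $v_i=v_k$.
\end{proof}

\begin{proof}[Proof of (ii)]
By Proposition~\ref{prop:Phi}(ii), $c=h\ge\Phi_1$, so \eqref{eq:U} holds. If
$\Gamma=0$, we are in case (i). Assume $\Gamma>0$. We first show that
\begin{align}\label{eq:XU}
X^2\le Uwe^x,\qquad X'^2\le Uw'e^{-x}.
\end{align}
Put $\sigma=\beta^2$ and $z=e^{2x}$, so that $\epsilon=1/(1+\sigma)$.
Maximizing over $z>0$ and using Bernoulli's inequality
$(1+\sigma)^{1+1/\sigma}\ge2+\sigma$, we find
\begin{align*}
z^\epsilon-z\le\sigma(1+\sigma)^{-1-1/\sigma}\le\frac{\sigma}{2+\sigma}.
\end{align*}
The Cauchy--Schwarz inequality, applied to
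$\sqrt w=\sqrt{w'}+(\sqrt w-\sqrt{w'})$, gives
$w\le(1+2/\sigma)(w'+\sigma h/2)$. Hence
\begin{align*}
wz^\epsilon\le wz+w'+\sigma h/2\le Ue^x.
\end{align*}
Multiplying by $w$ gives the first inequality in \eqref{eq:XU}. The second
follows by exchanging the two ends of the line.

Since $\beta_i\beta_k\ge\beta^2$, inequalities \eqref{eq:U} and
\eqref{eq:XU} imply
\begin{align*}
Z^2&\le U^2+(\beta_i^2-\beta^2)X^2+(\beta_k^2-\beta^2)X'^2\\
&\le U^2+2U\Gamma<(U+\Gamma)^2 .
\end{align*}
Thus \eqref{eq:reduce} is strictly positive.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}[Proof of (a)]
Since $L$ has rank $n-1$, its adjugate is a nonzero multiple of
$\mathbf{1}\gamma^\top$. The derivative of $\det P(\lambda)$ at zero is
$\operatorname{tr}(\operatorname{adj}(L)D)$, a nonzero multiple of
$\sum_i\gamma_id_i>0$. Hence zero is a simple root. For real $\lambda>0$, the
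matrix $P(\lambda)$ is strictly diagonally dominant and thus nonsingular.
\end{proof}

\begin{proof}[Proof of (b)]
The case $\tau=0$ is \cite[Theorem 1(c)]{GS21}. It also follows from
Theorem~\ref{thm:local}(a), whose proof uses only part (a) of the present
theorem. Let $\tau>0$.

By (a) and conjugate symmetry, it suffices to exclude an eigenvalue with
$\Re\lambda\ge0$ and $\nu=\Im\lambda>0$. Suppose $P(\lambda)v=0$ for such a
$\lambda$ and some $v\ne0$. Set $\tau_i=\max\{\tau,d_i/L_{ii}\}$. Then
\begin{align*}
2\tau_id_i-(\tau_i^2-\tau^2)L_{ii}
=2\tau d_i+\frac{(d_i-\tau L_{ii})_+^2}{L_{ii}}.
\end{align*}
With $c_{ik}=h(w_{ik},w_{ki})$, condition \eqref{eq:main} therefore says that
\begin{align}\label{eq:slack}
S_i:=2m_i-2\tau_id_i+\tau^2\sum_{k\sim i}c_{ik}+(\tau_i^2-\tau^2)L_{ii}\le0.
\end{align}
Define $E_{ik}$ by \eqref{eq:E} with $t=1$, $\beta=\tau\nu$,
$\beta_i=\tau_i\nu$, and $c=c_{ik}$. Subtracting $\beta_i$ times
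\eqref{eq:imag} from \eqref{eq:real} shows that
\begin{align*}
\sum_{k\sim i}E_{ik}\le\tfrac12\nu^2S_i|v_i|^p\le0,
\qquad\forall i\in\mathcal{N}.
\end{align*}
Summing over the nodes gives
$\sum_{\{i,k\}\in\mathcal{E}}(E_{ik}+E_{ki})\le0$. By
Lemma~\ref{lem:line}(ii), every term is nonnegative. Hence all terms vanish,
and $v_i=v_k$ on every line. As $\mathcal{G}$ is connected, $v$ is a nonzero
multiple of $\mathbf{1}$. Then the left-hand side of \eqref{eq:imag} is zero
and its right-hand side is positive, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:charges}}\label{app:charges}
\begin{proof}[Proof of sufficiency]
Suppose $c\ge\Phi_t$. Condition \eqref{eq:charge} is \eqref{eq:slack} with
$\tau_i=\tau$ and $c_{ik}=c(w_{ik},w_{ki})$. The argument following
\eqref{eq:slack} applies with this $t$, using Lemma~\ref{lem:line}(i) in
place of (ii).
\end{proof}

\begin{proof}[Proof of necessity]
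Suppose that no $t\in[\frac12,1]$ satisfies $c\ge\Phi_t$ everywhere. Let
$\kappa(a):=c(e^a,e^{-a})$, an even function. We construct an unstable ring
in three steps.

\noindent\textbf{Step 1: Choice of lines.}
Call $(a,x)$ \emph{deficient} for $t$ if $u:=a+x>0$ and
\begin{align}\label{eq:deficient}
\kappa(a)\cosh x<f_t(a,x),\quad
\kappa(a)e^{|x|}<2\sinh u\tanh u.
\end{align}
We claim that, for some $t$, there are deficient pairs $(a_i,x_i)$,
$i=1,\dots,N$, with $N\ge3$, $a_1>0$, and $\sum_ix_i=0$. Repetitions are
allowed.

Let $I_a$ be the set of $t\in[\frac12,1]$ such that
$f_t(a,x)\le\kappa(a)\cosh x$ for all $x$. Since $f_t$ is affine in $t$, each
$I_a$ is a compact interval or is empty. By hypothesis,
$\bigcap_aI_a=\emptyset$.

Suppose some $I_a$ is empty. Proposition~\ref{prop:Phi}(i) with
$t=1-\frac12\tanh^2a$ gives $\kappa(a)<\sinh a\tanh a$. Then $a\ne0$, we may
take $a>0$, and three copies of $(a,0)$ prove the claim.

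Otherwise, there are $a_1,a_2$, and $t$ with $\max I_{a_1}<t<\min I_{a_2}$.
For $l=1,2$, let $x_l$ maximize $f_t(a_l,x)/\cosh x$ and put $u_l=a_l+x_l$.
For $t'\in I_{a_l}$,
\begin{align*}
f_t(a_l,x_l)>\kappa(a_l)\cosh x_l\ge f_{t'}(a_l,x_l).
\end{align*}
This gives the first inequality in \eqref{eq:deficient}. Since
$f_t-f_{t'}=-2(t-t')x\sinh u$, it also gives $x_1u_1<0<x_2u_2$. Replacing
$(a_l,x_l)$ by $(-a_l,-x_l)$ if necessary, we have $u_1,u_2>0$ and
$x_1<0<x_2$. In particular, $a_1>0$.

As $e^{|x|}=(1+|\tanh x|)\cosh x$, the second inequality in
\eqref{eq:deficient} follows once we show
\begin{align}\label{eq:second}
(1+|\tanh x_l|)f_t(a_l,x_l)\le2\sinh u_l\tanh u_l .
\end{align}
For $l=2$, this holds because $0<f_t(a_2,x_2)<\sinh u_2\tanh u_2$. For $l=1$,
put $\varrho=\tanh u_1$, $\theta=|\tanh x_1|$, and
$\alpha=2t|x_1|/\varrho$, so that $f_t(a_1,x_1)=(1+\alpha)\varrho\sinh u_1$.
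At the maximizer, $\partial_xf_t=f_t\tanh x$. By \eqref{eq:fprime}, this
means
\begin{align*}
\varrho(1+\alpha)\theta=\varrho^2+2t-2-\alpha\le\varrho(1-\alpha),
\end{align*}
where we used $t\le1$ and $0<\varrho<1$. Hence $(1+\alpha)(1+\theta)\le2$,
which is \eqref{eq:second}.

Both pairs are thus deficient. For fixed $a$, deficiency is an open condition
in $x$, so we may move $x_2$ slightly to make $x_1/x_2$ rational. Suitable
numbers of copies of the two pairs then prove the claim.

\noindent\textbf{Step 2: Construction of the ring.}
Extend the pairs $N$-periodically along a ring of $n=qN$ nodes, $q\ge2$, in
which line $i$ joins nodes $i$ and $i+1$. Put $u_i=a_i+x_i$,
$\varrho_i=\tanh u_i$, $R=\sum_{i=1}^N\varrho_i$, and
\begin{align*}
A_i=\frac{e^{u_i}}{2\sinh u_i}=\frac{1+\varrho_i}{2\varrho_i},\quad
A_i'=\frac{e^{-u_i}}{2\sinh u_i}=\frac{1-\varrho_i}{2\varrho_i}.
\end{align*}
Let $\gamma_1=1$ and $\gamma_{i+1}=e^{-2x_i}\gamma_i$. This sequence is
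$N$-periodic because the $x_i$ sum to zero. Choose
\begin{align*}
w_{i,i+1}=A_i/\gamma_i,\qquad w_{i+1,i}=A_i'/\gamma_{i+1}.
\end{align*}
The ratio of these weights is $e^{2a_i}$. The charge $c_i$ of line $i$
therefore satisfies
\begin{align*}
\gamma_ic_i=\frac{\kappa(a_i)e^{x_i}}{2\sinh u_i},\qquad
\gamma_{i+1}c_i=\frac{\kappa(a_i)e^{-x_i}}{2\sinh u_i}.
\end{align*}
By \eqref{eq:deficient}, each of these numbers is less than $\varrho_i$, and
their sum is less than $\varrho_i-2tx_i$. Define
\begin{align*}
d_i=\frac{\varrho_{i-1}+\varrho_i}{2\gamma_i},\qquad
m_i=d_i-\frac{c_{i-1}+c_i}{2}.
\end{align*}
Then $m_i,d_i>0$, condition \eqref{eq:charge} holds with $\tau=1$, and
\begin{align}\label{eq:sums}
\sum_{i=1}^N\gamma_id_i=R,\qquad \sum_{i=1}^N\gamma_im_i>\frac R2 .
\end{align}
If all $a_i\ge0$, take $\delta^*_{i,i+1}=2\pi/n$ modulo $2\pi$. Otherwise
both signs occur, and we take small angle drops that have the signs of the
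$a_i$ and sum to zero. In either case, Lemma~\ref{lem:realize} provides a
network with these weights.

\noindent\textbf{Step 3: An unstable long wave.}
We seek a null vector of $P(\lambda)$ of the form
$v_i=y_i\exp(\zeta\sum_{l=1}^{i-1}\varrho_l)$, where $y$ is $N$-periodic and
$\sum_{i=1}^Ny_i=N$. This vector closes up around the ring if
$\zeta=2\pi j/(qR)$. After multiplication of row $i$ by $\gamma_i$, the
equation $P(\lambda)v=0$ becomes
\begin{multline}\label{eq:bloch}
\gamma_i(m_i\lambda^2+d_i\lambda)y_i+A_i(y_i-e^{\zeta\varrho_i}y_{i+1})\\
+A'_{i-1}(y_i-e^{-\zeta\varrho_{i-1}}y_{i-1})=0
\end{multline}
for $i=1,\dots,N$. These equations do not involve $q$, and we regard $\zeta$
as a complex parameter. At $\zeta=0$ they are solved by
$(\lambda,y)=(0,\mathbf{1})$.

Let $(\tilde Ly)_i=A_i(y_i-y_{i+1})+A'_{i-1}(y_i-y_{i-1})$. The kernel of
$\tilde L$ is spanned by $\mathbf{1}$, and its columns sum to zero because
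$A_i-A_i'=1$. At the above solution, the derivative of \eqref{eq:bloch} and
the normalization with respect to $(\lambda,y)$ is
\begin{align*}
(\hat\lambda,\hat y)\mapsto
\Bigl(\bigl(\hat\lambda\gamma_id_i+(\tilde L\hat y)_i\bigr)_{i=1}^N,\
\textstyle\sum_i\hat y_i\Bigr).
\end{align*}
If the image is zero, summing the first $N$ entries gives $\hat\lambda=0$,
and then $\hat y=0$. The derivative is thus invertible. The implicit function
theorem gives an analytic solution
$\lambda=\lambda_1\zeta+\lambda_2\zeta^2+\cdots$ and
$y=\mathbf{1}+y^{(1)}\zeta+y^{(2)}\zeta^2+\cdots$ near $\zeta=0$.

The terms of order $\zeta$ in \eqref{eq:bloch} give
\begin{align*}
\lambda_1\gamma_id_i+(\tilde Ly^{(1)})_i
=A_i\varrho_i-A'_{i-1}\varrho_{i-1}=\gamma_id_i,
\end{align*}
so $\lambda_1=1$ and $y^{(1)}=0$. The terms of order $\zeta^2$ then give
\begin{align*}
\gamma_im_i+\lambda_2\gamma_id_i+(\tilde Ly^{(2)})_i
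=\tfrac12\bigl(A_i\varrho_i^2+A'_{i-1}\varrho_{i-1}^2\bigr).
\end{align*}
Sum over $i$ and use $(A_i+A_i')\varrho_i^2=\varrho_i$. By \eqref{eq:sums},
\begin{align*}
\lambda_2R=\frac R2-\sum_{i=1}^N\gamma_im_i<0 .
\end{align*}
For $\zeta=2\pi j/(qR)$, we obtain an eigenvalue of $J$ with
$\Re\lambda=-\lambda_2|\zeta|^2+O(|\zeta|^3)$. This is positive for large $q$.
\end{proof}

The last step extends to nonuniform rings the known long-wave instability of
second-order dynamics on directed rings; see, e.g., \cite{TBS23}.

\section{Proof of Theorem \ref{thm:local}}\label{app:local}
\begin{proof}[Proof of (a)]
We use the standard weighting by the left null vector $\gamma$ of $L$, as in
\cite{WCQ24}. Let $T_{ik}=\gamma_iw_{ik}+\gamma_kw_{ki}$ and
$\underline w_i=\min_{k\sim i}w_{ik}$, and let $K_i$ be the left-hand side of
\eqref{eq:local}. For fixed $i$, the numbers $z_k=\gamma_kw_{ki}/\gamma_i$,
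$k\sim i$, sum to $L_{ii}$ because $\gamma^\top L=0$. Therefore
\begin{align}
\gamma_i\sum_{k\sim i}\frac{w_{ik}^2}{T_{ik}}
&=L_{ii}-\sum_{k\sim i}z_k\frac{w_{ik}}{w_{ik}+z_k}\notag\\
&\le L_{ii}-L_{ii}\frac{\underline w_i}{\underline w_i+L_{ii}}=K_i .
\label{eq:K}
\end{align}
By Theorem~\ref{thm:main}(a), it suffices to exclude a vector $v\ne0$ as in
Lemma~\ref{lem:node}. Multiply \eqref{eq:real} by $2\gamma_i$, sum over $i$,
and use $\gamma^\top L=0$. This gives
\begin{align}\label{eq:energy}
\sum_{\{i,k\}\in\mathcal{E}}T_{ik}|v_k-v_i|^2
\le2\nu^2\sum_i\gamma_im_i|v_i|^2 .
\end{align}
Let $O_i=\{k\sim i:\Im(\bar v_iv_k)>0\}$. Since
$\Im(\bar v_iv_k)=\Im(\bar v_i(v_k-v_i))$, inequality \eqref{eq:imag} implies
\begin{align*}
d_i\nu|v_i|\le\sum_{k\in O_i}w_{ik}|v_k-v_i| .
\end{align*}
This is strict at a node where $|v_i|$ is largest, because there $O_i$ is
nonempty and $\Re(\bar v_i(v_k-v_i))<0$ for $k\in O_i$. By \eqref{eq:local},
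the Cauchy--Schwarz inequality, and \eqref{eq:K},
\begin{align*}
2\nu^2\gamma_im_i|v_i|^2\le\frac{\gamma_id_i^2\nu^2|v_i|^2}{K_i}
\le\sum_{k\in O_i}T_{ik}|v_k-v_i|^2,
\end{align*}
with strict inequality at some node. We cannot have both $k\in O_i$ and
$i\in O_k$, so summing over $i$ counts each line at most once. The result
contradicts \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of (b)]
Call the given node $0$. Let its parameters be $m,d$, its outgoing weights
$w_1\le\dots\le w_q$, and the reverse weights $w_1',\dots,w_q'$. Put
$\ell=\sum_kw_k$ and $P_0(\lambda)=m\lambda^2+d\lambda+\ell$. We attach this
node to a ring that acts almost as a pure delay.

\noindent\textbf{Step 1: The limiting equation.}
As $\nu\to0$,
\begin{multline*}
w_1\Re\frac1{P_0(j\nu)}+\frac{\ell-w_1}{|P_0(j\nu)|}\\
=1+\frac{\nu^2}{\ell}\Bigl(m-\frac{d^2(\ell+w_1)}{2\ell^2}\Bigr)+O(\nu^4).
\end{multline*}
The bracket is positive because \eqref{eq:local} fails. Fix $\nu>0$ for which
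the left-hand side exceeds one, and put $T=2\pi/\nu$. Since $P_0(j\nu)$ is
not real, there is $\sigma\in(0,1)$ with
$e^{-2\pi j\sigma}=P_0(j\nu)/|P_0(j\nu)|$. Define
\begin{align*}
G(\lambda)&=\frac{w_1+(\ell-w_1)e^{-\sigma T\lambda}}{P_0(\lambda)},\\
\Delta(\lambda)&=1-e^{-T\lambda}-\eta\bigl(G(\lambda)-1\bigr).
\end{align*}
Then $\Re G(j\nu)>1$. For $\eta=0$, the function $\Delta$ has a simple zero
at $j\nu$. For small $\eta$, this zero moves to
$j\nu+\eta(G(j\nu)-1)/T+O(\eta^2)$. Fix $\eta\in(0,\frac12)$ so small that
the zero is simple and has positive real part.

\noindent\textbf{Step 2: The network.}
Take a ring with nodes $1,\dots,N$ and a small $\xi>0$. Put $W_1=w_1'/\eta$
and $W_i=1/\xi$ for $i\ge2$, and set
\begin{gather*}
w_{i,i+1}=W_i,\qquad w_{i+1,i}=\xi,\\
d_i=W_iT/N,\qquad m_i=W_iT^2/(4N^2).
\end{gather*}
Attach line $1$ of node $0$ to node $1$. Attach line $k\ge2$ to node
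$N+1-r_k$, where $r_k=\lfloor\sigma N\rfloor+5k$. For large $N$, the
attachment nodes are at least five lines apart. Every ring node has
$d_i^2/(2m_i)=2W_i$, which exceeds $L_{ii}$ when $\xi$ is small.

Give node $0$, its lines, and the attachment nodes the prescribed data, and
give the other nodes unit voltage magnitude. From each attachment node to the
next (around the whole ring if $q=1$), let the angle fall in equal steps.
Choose the total drop in $(0,2\pi]$ so that it matches the prescribed angles
modulo $2\pi$. Each step lies in $(0,2\pi/5]$, and $W_i>\xi$ for small $\xi$.
The formulas in the proof of Lemma~\ref{lem:realize} then give the ring
admittances and the setpoints.

\noindent\textbf{Step 3: Instability.}
For fixed $N$, the matrices $M^{-1}L$ and $M^{-1}D$ converge as $\xi\to0$,
and hence so does $J$. With $\psi=(1+T\lambda/(2N))^2$ and $v_{N+1}=v_1$, the
eigenvalue equations of the limit are
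\begin{gather*}
\psi v_i=v_{i+1}\ \ (2\le i\le N),\qquad (\psi+\eta)v_1=v_2+\eta v_0,\\
P_0(\lambda)v_0=w_1v_1+\sum_{k\ge2}w_kv_{N+1-r_k}.
\end{gather*}
For $\Re\lambda>0$, they have a solution with $v_1=1$ whenever
\begin{align*}
\Delta_N(\lambda):=\psi+\eta-\psi^{1-N}
-\eta\,\frac{w_1+\sum_{k\ge2}w_k\psi^{-r_k}}{P_0(\lambda)}
\end{align*}
vanishes. As $N\to\infty$, $\Delta_N\to\Delta$ locally uniformly in the open
right half plane. By Hurwitz's theorem, $\Delta_N$ has a zero there for all
large $N$. Fix such an $N$. By continuity of eigenvalues, $J$ has an
eigenvalue with positive real part for all sufficiently small $\xi>0$.
\end{proof}

\end{document}
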